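# On the Statistical Limit of Certifying Beyond-Pairwise Communities in Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Hypergraph block models are meant to capture interactions that go beyond pairs. We ask whether their communities can be recovered from those interactions alone. Every pair of nodes in the $d$-uniform hypergraph stochastic block model is given an unknown, unrestricted affinity. The estimator may declare an erasure, but any answer it gives must be accurate whatever the affinities are. For every $d\ge3$, the resulting minimax risk falls from that of random guessing to zero as the number of hyperedges passes $n^{2d/(d+1)}$, with no logarithmic gap. This is far above the order $n$ needed for ordinary recovery, and far below the number $\binom n2$ of nuisance parameters. The only exceptions are an explicit family of models for which certification is never possible. Above $n^2\log n$ hyperedges we also determine the exponent of the risk, a Chernoff–Hellinger divergence minimized over $K$ scaling factors, one per community.

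## I. Introduction

In the stochastic block model (SBM) [1], $n$ nodes carry hidden labels from $[K]$, and these labels set the edge probabilities. The minimax mismatch ratio [2] and the exact recovery threshold [3] of this model are known. Lin, Chien and Wang [4] studied its hypergraph version, the $d$-hSBM, in order to measure the value of beyond-pairwise interactions. They found the minimax exponent for $d=3$. General $d$ is treated in [5], and exact recovery for general connection tensors in [6].

These results do not separate group effects from pair effects. Three people may write a paper together because they belong to one research group, or because each two of them happen to be friends. The degree-corrected SBM [7] and its hypergraph versions [8], [9] guard against the analogous confusion with node effects. To our knowledge, the following question has not been studied. *If every pair of nodes has an arbitrary affinity of its own, how many hyperedges are needed to be sure of the communities?*

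A parameter count suggests $n^2$, while the ordinary problem needs only order $n$. We show that the answer is $n^{2d/(d+1)}$, which is $n^{3/2}$ for the model of [4]. Near this density almost every pair lies in no hyperedge, so the affinities cannot be estimated one by one. For denser hypergraphs we also compute how much of the exponent of [4] survives.

The closest earlier work concerns the projection of a hypergraph to a graph [10]–[12]. Bresler, Guo, Polyanskiy and Yao [12] showed that a random hypergraph of degree $n^\delta$ can be reconstructed from its weighted projection if $\delta<\frac{d-1}{d+1}$, and cannot if $\delta>\frac{d-1}{d+1}$. Our threshold has the same exponent, so certification becomes possible where reconstruction fails. Their result does not give ours. Our converse needs linear separability rather than uniqueness of a preimage, and our estimator must be valid under every affinity array.

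Several of our tools are borrowed. Erasure decoding is due to Forney [13]. The converse combines complete separation in logistic regression [14] with a growth argument in the spirit of [11]. Our count of projections is a uniform version of an entropy comparison in [12]. We also use the counting principle for linear hypergraphs [15] and Yatracos' minimum-distance sets [16].

## II. Problem Formulation

*Notations:* The integers $d\ge3$ and $K\ge2$ are fixed, $h\triangleq\binom d2$, and $n'\triangleq\lfloor n/K\rfloor$. A hypergraph $H$ is a family of $d$-subsets of $[n]$, identified with its indicator array. It *covers* a pair if one of its hyperedges contains that pair. A *clique* of $H$ is a $d$-set all of whose pairs are covered. The *projection* of $H$ lists the number of hyperedges containing each pair. For an array $\lambda$ and a family $S$ of $d$-sets, $\lambda(S)\triangleq\sum_{e\in S}\lambda_e$ is the *mass* of $S$. In proofs, $c$ and $C$ are positive constants independent of $n$.

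### A. Hypergraph Model

As in [4], $\Theta$ is the set of assignments $\sigma:[n]\to[K]$ whose community sizes lie in $[(1-\eta)n',(1+\eta)n']$, where $1/n'\le\eta\to0$. Fix a *kernel* $B:[K]^d\to(0,\infty)$ that is invariant under permuting the coordinates and under renaming the labels. Let $w=(w_{ij})$ be positive *affinities* indexed by pairs. Under $\mathbb P_{\sigma,w}$, each $d$-set $e$ belongs to the observed hypergraph $A$ independently, with probability

$$\lambda_e=\frac{\phi_e}{1+\phi_e},\qquad \phi_e=\theta\,B(\sigma(e))\prod_{\{i,j\}\subset e}w_{ij}.\tag{1}$$

Here $\theta=\theta_n\to0$. The choice $w\equiv1$ gives the $d$-hSBM, denoted $\mathbb P_\sigma$, whose expected number of hyperedges has order

$$m\triangleq n^d\theta .$$

For $d=3$, let $a,b,c$ be the values of $B$ on triples meeting one, two and three communities. The parameters of [4] are then $(p,q,r)\sim\theta(a,b,c)$.

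Call $B$ *pairwise* if $\log B(\mathbf x)=\alpha_0+\alpha_1\sum_{i<j}\mathbb 1\{x_i=x_j\}$ for some $\alpha_0,\alpha_1$. If $B$ is not pairwise, then some third difference

$$\Delta=\sum_{s\in\{0,1\}^3}(-1)^{s_1+s_2+s_3}\log B(x_1^{s_1},x_2^{s_2},x_3^{s_3},x_4,\dots,x_d)\tag{2}$$

is nonzero. Indeed, if all of them vanish, then $\log B$ is a sum of functions of two coordinates, and averaging over its symmetries gives the pairwise form.

For $d=3$, the kernel is pairwise exactly when $K=2$ or $ac^2=b^3$. For $d\ge4$, a kernel that depends only on the number of communities is pairwise only if it is constant, as one sees by comparing the splits $(d-1,1)$ and $(d-2,2)$.

### B. Performance Measure

The mismatch ratio $\ell(\sigma,\hat\sigma)$ is the fraction of nodes on which the two assignments differ, minimized over relabelings. It never exceeds $1-1/K$.

No estimator can succeed for all $w$, since tiny affinities produce an empty hypergraph. We therefore let an estimator $\psi$, possibly randomized, return either an assignment or an erasure $\bot$. For fixed $L\ge1$, let $\mathcal W_L$ consist of the arrays with entries in $[1/L,L]$. The *certified minimax risk* is

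$$\mathrm R_L^\dagger\triangleq\inf_\psi\Big\{\sup_{\sigma\in\Theta,\,w\in\mathcal W_L}\mathbb P_{\sigma,w}\{\psi=\bot\}+\sup_{\tau\in\Theta,\,w}\mathbb E_{\tau,w}\big[\ell(\tau,\psi)\mathbb 1\{\psi\ne\bot\}\big]\Big\}.\tag{3}$$

The second supremum is over all positive $w$. Thus erasures are charged only when the affinities are moderate, while wrong answers are always charged.

**Remark.** If both suprema are restricted to $w\equiv1$, then (3) equals the minimax risk of [4], because replacing an erasure by a guess costs at most one.

## III. Main Results

### A. Contributions

Put

$$m_*\triangleq n^{2d/(d+1)},\qquad D\triangleq\frac{(n')^{d-1}\theta}{(d-1)!}.$$

For $\mathbf i\in[K]^{d-1}$ and $u\in(0,\infty)^K$, let $B_k(\mathbf i)=B(k,\mathbf i)$ and $B_k^u(\mathbf i)=u_{i_1}\cdots u_{i_{d-1}}B_k(\mathbf i)$. Using the Chernoff–Hellinger divergence of [3], define

$$J\triangleq\inf_u\mathrm{CH}(B_1,B_2^u),\qquad \mathrm{CH}(x,y)\triangleq\max_{t\in[0,1]}\sum_{\mathbf i}\big(tx_{\mathbf i}+(1-t)y_{\mathbf i}-x_{\mathbf i}^ty_{\mathbf i}^{1-t}\big).$$

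**Main Theorem:** *Fix $L\ge1$. If $B$ is not pairwise, then*

$$\mathrm R_L^\dagger\to\begin{cases}1-1/K,&\text{if } m/m_*\to0,\\ 0,&\text{if } m/m_*\to\infty.\end{cases}$$

*Moreover $J>0$, and if $m/(n^2\log n)\to\infty$, then*

$$\log \mathrm R_1^\dagger=-(J+o(1))D.$$

*If $B$ is pairwise, then $\mathrm R_L^\dagger\to1-1/K$ for every sequence $\theta$.*

To see that $J>0$, note that $\mathrm{CH}(x,y)\ge\frac12\sum(\sqrt{x_{\mathbf i}}-\sqrt{y_{\mathbf i}})^2$. If $J=0$, then $\log B_1-\log B_2$ is a limit of sums of functions of one coordinate. By label symmetry, every difference (2) then vanishes. The remaining assertions follow from two theorems.

**Theorem 3.1:** *If $B$ is pairwise or $m/m_*\to0$, then $\mathrm R_L^\dagger\ge1-1/K-o(1)$. If $D/\log n\to\infty$, then $\mathrm R_1^\dagger\ge e^{-(J+o(1))D}$.*

*Proof:* Below $m_*$, affinities alone can produce a typical sample with probability close to one, whatever the assignment. The exponent comes from changing the label of one node and retuning that node's affinities. The details are in Section IV. ∎

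**Theorem 3.2:** *Suppose $B$ is not pairwise. If $m/m_*\to\infty$, then $\mathrm R_L^\dagger\to0$. If $m/(n^2\log n)\to\infty$, then $\mathrm R_1^\dagger\le e^{-(J-o(1))D}$.*

*Proof:* Above $m_*$, every large part of a typical sample can be rearranged in many ways without changing its projection. Affinities that strongly favored this part would also favor the rearrangements, which would leave visible traces. Once such affinities are excluded, two block designs that cover the same pairs isolate the difference (2). The details are in Section V. ∎

### B. The Beyond-Pairwise Share of the Exponent

Let $d=3$ and $J_0\triangleq\mathrm{CH}(B_1,B_2)$. Then

$$J_0=(\sqrt a-\sqrt b)^2+2(K-2)(\sqrt b-\sqrt c)^2,$$

and $J_0D$ is asymptotically the exponent of [4]. So $J/J_0$ is the share of that exponent which pair effects cannot imitate. For weak contrasts $(a,b,c)=(1+\gamma x,1,1-\gamma y)$ with $(x,y)\ne(0,0)$,

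$$\lim_{\gamma\to0}\frac J{J_0}=\frac{K-2}{K}\cdot\frac{(x-2y)^2}{x^2+2(K-2)y^2}.\tag{4}$$

Indeed, since $J\le J_0=O(\gamma^2)$, the diagonal entries restrict the infimum to $u=1+\gamma s$ with $s$ bounded. Writing $G=(B_1-B_2)/\gamma$, we have

$$\mathrm{CH}(B_1,B_2^u)=\frac{\gamma^2}8\sum_{i,j}(G_{ij}-s_i-s_j)^2+O(\gamma^3).$$

Here $\sum G_{ij}^2=2x^2+4(K-2)y^2$. The first two row sums of $G$ are $\pm(x+(K-2)y)$, and the others vanish. Minimizing over $s$ therefore subtracts $4(x+(K-2)y)^2/K$, which gives (4).

In particular, for the two-level model $q=r$, the limiting share is $1-2/K$.

### C. Implications for Testing

The same threshold decides whether a purely pairwise explanation of the data can be rejected.

**Corollary 3.1:** *Suppose $B$ is not pairwise. Consider testing $\{\mathbb P_\sigma:\sigma\in\Theta\}$ against the null hypothesis that (1) holds with a constant kernel and arbitrary $w$. The least sum of the two worst-case error probabilities tends to $1$ if $m/m_*\to0$, and to $0$ if $m/m_*\to\infty$.*

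The proof is at the end of Section V.

## IV. Minimax Lower Bound

Call a nonempty hypergraph a *core* if every pair it covers lies in at least two of its cliques. The next two lemmas are proved in Appendix A.

**Lemma 4.1:** *If $m/m_*\to0$, then under $\mathbb P_\sigma$ the hypergraph $A$ contains no core with probability $1-o(1)$.*

**Lemma 4.2:** *If $H$ contains no core, then $\sup_w\mathbb P_{\tau,w}\{A=H\}=1$ for every $\tau:[n]\to[K]$.*

For nonnegative arrays, let $\mathrm{KL}(z\|x)\triangleq\sum_{\mathbf i}\big(z_{\mathbf i}\log(z_{\mathbf i}/x_{\mathbf i})-z_{\mathbf i}+x_{\mathbf i}\big)$. For positive $x,y$ we use the standard identity

$$\mathrm{CH}(x,y)=\min_z\max\{\mathrm{KL}(z\|x),\mathrm{KL}(z\|y)\}.\tag{5}$$

The minimum is attained at $z=x^ty^{1-t}$, where $t$ is the maximizer in the definition of $\mathrm{CH}$.

*Proof of Theorem 3.1:* Fix $\sigma$ with community sizes in $\{n',n'+1\}$, the second community having size $n'$. Let $\tau$ be a uniformly random rearrangement of $\sigma$. For any fixed $\hat\sigma$, each count $|\hat\sigma^{-1}(i)\cap\tau^{-1}(j)|$ has mean $|\hat\sigma^{-1}(i)|/K+O(1)$ and variance at most $n$. Hence, uniformly in $\hat\sigma$,

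$$\mathbb E\,\ell(\tau,\hat\sigma)\ge1-1/K-o(1).\tag{6}$$

For the first assertion, it suffices to show that the second term of (3) is at least $(1-1/K)\mathbb P_\sigma\{\psi\ne\bot\}-o(1)$.

If $B$ is pairwise, take $\log w_{ij}=\alpha_1(\mathbb 1\{\sigma(i)=\sigma(j)\}-\mathbb 1\{\tau(i)=\tau(j)\})$. Then $\mathbb P_{\tau,w}=\mathbb P_\sigma$, and we average over $\tau$ using (6).

If $m/m_*\to0$, Lemma 4.2 and (6) show that the second term is at least $(1-1/K-o(1))\mathbb P\{\psi(H)\ne\bot\}$ for every core-free $H$. We average over $H\sim\mathbb P_\sigma$ using Lemma 4.1.

For the exponent, fix $u$. Now let $\tau\in\Theta$ be obtained from $\sigma$ by moving one node $v$ from community 1 to community 2. Put $w_{vk}=u_{\sigma(k)}$, and set all other affinities to one. Since $\ell(\sigma,\hat\sigma)+\ell(\tau,\hat\sigma)\ge1/n$ for all $\hat\sigma$,

$$\mathrm R_1^\dagger\ge\frac1{2n}\sum_H\min\{\mathbb P_\sigma(H),\mathbb P_{\tau,w}(H)\}.$$

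Let $z$ attain (5) for $(B_1,B_2^u)$. Let $\mathbb Q$ agree with $\mathbb P_\sigma$, except that each $d$-set $f\cup\{v\}$ has probability $\theta z_{\sigma(f)}$. Under $\mathbb Q$, both $\log(\mathbb Q/\mathbb P_\sigma)$ and $\log(\mathbb Q/\mathbb P_{\tau,w})$ have mean at most $(\mathrm{CH}(B_1,B_2^u)+o(1))D$ and variance $O(D)$. By Chebyshev's inequality, the sum above is at least $e^{-(\mathrm{CH}(B_1,B_2^u)+o(1))D}$. Optimizing over $u$ completes the proof. ∎

## V. Minimax Upper Bound

In this section $B$ is not pairwise. The lemmas are proved in Appendix B.

### A. Reaching the Threshold

Assume $m/m_*\to\infty$, and put

$$\mu_k\triangleq\min\{1,k/n^2\},\qquad\mu\triangleq\mu_m,\qquad X\triangleq n^d\mu^h.$$

The ratio $X/m$ equals $(m/m_*)^{h-1}$ if $m\le n^2$, and $1/\theta$ otherwise. Thus

$$X/m\to\infty.\tag{7}$$

Extend arrays on $d$-sets symmetrically to $[n]^d$, with value zero on tuples that repeat a node. Let $\|\cdot\|_\square$ be the largest absolute value of the sum over a box $U_1\times\dots\times U_d$, and set $\delta_n=(n/m)^{1/3}$. If $\lambda$ has total mass $O(m)$, then Bernstein's inequality and a union bound over the $2^{dn}$ boxes give

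$$\mathbb P\{\|A-\lambda\|_\square\le\delta_nm\}\to1.\tag{8}$$

A clique of $A$ is *vacant* if it does not belong to $A$. A vacant clique is *irregular* if it meets some hyperedge of $A$ in three or more nodes. Let $N(A)$ count the hyperedges that share a pair with another hyperedge. For a large constant $\Gamma$ and a small constant $c_1$, consider three tests.

- **(T1)** For some $(\sigma,w')\in\Theta\times\mathcal W_L$, the probability array $\lambda'$ of $\mathbb P_{\sigma,w'}$ satisfies $\|A-\lambda'\|_\square\le\delta_nm$.
- **(T2)** For every $H\subseteq A$ with $k=|H|\ge n$, at least $(c_1\mu_k^h/\theta)^k$ hypergraphs have the same projection as $H$.
- **(T3)** $N(A)\le\Gamma m\mu$, and there are at most $\Gamma X$ vacant cliques. If $m<n^2$, at most $\Gamma Xn^{-1/(d+1)}$ of them are irregular.

If all three tests pass, the estimator returns a $\sigma$ from (T1). Otherwise it erases.

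**Lemma 5.1:** *For $c_1$ small enough, the erasure probability is at most $C/\Gamma+o(1)$, uniformly over $\Theta\times\mathcal W_L$.*

The main step shows that passing the tests rules out extreme affinities.

**Lemma 5.2:** *Let $(\tau,w)$ be any sequence of assignments and affinities along which $\mu$ converges and the tests pass with probability at least $\delta>0$. Then $\lambda$ has total mass $O(m)$, and*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac1m\lambda(\{e:\phi_e>M\theta\})=0.\tag{9}$$

The next lemma needs no lower bound on $m$.

**Lemma 5.3:** *Let $\lambda$ correspond to $(\tau,w)$, where $\tau\in\Theta$ or $\tau$ is constant. Let $\lambda'$ correspond to $(\sigma,w')\in\Theta\times\mathcal W_L$. If (9) holds and $\|\lambda-\lambda'\|_\square=o(m)$, then $\ell(\tau,\sigma)\to0$.*

### B. Reaching the Exponent

Assume $m/(n^2\log n)\to\infty$, so that $D/n\to\infty$. Given a candidate $\sigma\in\Theta$, write $\lambda^\sigma$ for the probability array of $\mathbb P_\sigma$. Define the *profile* of a node $v$ by

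$$z^v_{\mathbf i}=\frac{\big|\{(k_1,\dots,k_{d-1}):\ \sigma(k_j)=i_j\ \forall j,\ \{v,k_1,\dots,k_{d-1}\}\in A\}\big|}{(n')^{d-1}\theta}.$$

Let $\mathcal S_\sigma$ consist of the family of all $d$-sets and the families $\{e:\lambda_e>\lambda_e^\sigma\}$, where $\lambda$ ranges over all arrays of the form (1).

Fix $\epsilon\in(0,J)$. Choose $\delta_n'\to0$ with $(\delta_n')^2m\gg n^2\log n+D$. For small constants $\zeta,\beta>0$, call $\sigma$ *accepted* if the following hold.

- **(E1)** $|A(S)-\lambda^\sigma(S)|\le\delta'_nm$ for all $S\in\mathcal S_\sigma$.
- **(E2)** For every $v$ and every $U\subseteq[n]\setminus\{v\}$ with $|U|\le\beta n$, at most $\zeta D$ hyperedges contain $v$ and meet $U$.
- **(E3)** $\mathrm{KL}(z^v\|B_{\sigma(v)})\le J-\epsilon$ for every $v$.

The estimator returns an accepted assignment if there is one, and erases otherwise.

**Lemma 5.4:** *The constants $\zeta,\beta$ can be chosen so that, uniformly in $\sigma,\tau\in\Theta$ and $w$:*

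1. *$\mathbb P_\sigma\{\sigma\text{ is not accepted}\}\le e^{-(J-\epsilon-o(1))D}$.*
2. *For large $n$, $\mathbb P_{\tau,w}\{\sigma\text{ is accepted}\}\le e^{-(J-\epsilon)D}$ whenever $\ell(\tau,\sigma)>0$.*

*Proof of Theorem 3.2:* Consider the first estimator. Suppose that, along a subsequence on which $\mu$ converges, some $(\tau,w)$ satisfy

$$\mathbb P_{\tau,w}\{\psi\ne\bot,\ \ell(\tau,\psi)\ge\delta\}\ge\delta.$$

Lemma 5.2 gives (9) and allows us to apply (8). For large $n$, some outcome lies in both this event and the event in (8). That outcome supplies $(\sigma,w')$ with $\ell(\tau,\sigma)\ge\delta$ and $\|\lambda-\lambda'\|_\square\le2\delta_nm$, contradicting Lemma 5.3.

Hence the second term of (3) tends to zero. By Lemma 5.1, $\limsup\mathrm R_L^\dagger\le C/\Gamma$, and $\Gamma$ is arbitrary.

For the second estimator, Lemma 5.4 and a union bound over at most $K^n=e^{o(D)}$ candidates give $\mathrm R_1^\dagger\le e^{-(J-\epsilon-o(1))D}$. Here $\epsilon$ is arbitrary. ∎

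*Proof of Corollary 3.1:* The null laws are the $\mathbb P_{\tau,w}$ with $\tau$ constant. Below the threshold, Lemmas 4.1 and 4.2 show that the size of any test is at least its power minus $o(1)$. Above the threshold, reject the null when the first estimator does not erase. The preceding proof also applies to constant $\tau$, for which $\ell(\tau,\sigma)\to1-1/K$ uniformly in $\sigma\in\Theta$. So the size tends to zero, and Lemma 5.1 bounds the other error. ∎

## VI. Extensions

Three questions remain open.

- *Intermediate densities:* We have not determined the exponent for $m_*\ll m\lesssim n^2\log n$. Theorem 3.1 shows that it is at most $J$ there.
- *The critical window:* Our results locate the threshold up to constant factors. We do not know whether the risk jumps at a single value of $m/m_*$.
- *Efficient certification:* Both estimators use exhaustive search. It would be interesting to reach $m_*$ in polynomial time.

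## Appendix A: Proofs of the Lemmas for the Lower Bound

### A. Proof of Lemma 4.1

Put $\kappa=m/m_*\to0$ and $\mu_*=n^{-2/(d+1)}$. For $2\le j\le d$,

$$n^{d-j}\theta=\kappa\mu_*n^{2-j}\le\kappa\mu_*^{\binom j2}.\tag{10}$$

For each nonempty $H$ that is not a core, fix a covered pair lying in only one clique. An *extension* of $H$ is formed as follows. Choose a $d$-set $f$ that contains this pair and is not a clique of $H$. Then, for each uncovered pair of $f$, add a hyperedge containing it. One hyperedge may serve several pairs.

If $H$ lies inside a core, then so does one of its extensions. Hence every core contains a *chain*, meaning one hyperedge followed by successive extensions, that ends in a core.

Give an extension that adds $t$ hyperedges the weight $(C\theta)^t$, where $C\theta$ bounds all hyperedge probabilities. Suppose $H$ spans $O(\log n)$ nodes, and consider those $f$ that contain $s$ of them. The added hyperedges cover at least $\max\{1,h-\binom s2\}$ pairs of $f$. By (10), these extensions have total weight at most

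$$C\kappa\,(\log n)^{s-2}\,n^{d-s}\mu_*^{\max\{1,\,h-\binom s2\}}.$$

The product of the last two factors is $n^{-(d-s)(s-2)/(d+1)}$ for $2\le s<d$, and $\mu_*$ for $s=d$. So all extensions of $H$ together have weight $O(\kappa)$. The expected number of chains in $A$ with $\lceil\log n\rceil$ steps is therefore at most $Cm(C\kappa)^{\log n}=o(1)$.

It remains to exclude cores reached by shorter chains. These have $k=O(\log n)$ hyperedges. A node of degree one lies in only one clique, so a core has minimum degree at least two and spans at most $dk/2$ nodes.

*1) Case $d\ge4$:* The expected number of such hypergraphs with $k$ hyperedges is at most $(Cn^{d/2}k^d\theta)^k$. Since $n^{d/2}\theta\le n^{-2/5}$, the sum over $k$ is $o(1)$.

*2) Case $d=3$:* Let $\Phi(H)$ be $\frac32|H|$ minus the number of nodes spanned by $H$. A chain starts at $\Phi=-\frac32$, and a core has $\Phi\ge0$.

An extension is specified by at most three nodes. Suppose it adds $t$ hyperedges and $\nu$ new nodes. Then either $t=1$ and $\nu\le1$, or $t=2$ and $\nu\le3$. It raises $\Phi$ by $j=\frac32t-\nu$, which is at least $\frac12$ unless $\nu=3$. The extensions with given $(t,\nu)$ have total weight at most $C\kappa n^{-j}(\log n)^{3-\nu}$. So the total weight remains $O(\kappa)$ if each weight is multiplied by $n^{7j/8}$.

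A chain ending at $\Phi\ge\frac12$ raises $\Phi$ by at least 2. The expected number of such chains is thus $O(mn^{-7/4})=o(1)$.

Finally, consider a core with $\Phi=0$, so that all degrees equal two. Suppose it contains $\{1,2,3\}$ and $\{1,2,4\}$. The second clique on the pair $\{1,3\}$ forces a hyperedge $\{3,4,5\}$ with a new node 5. Then $\{3,5\}$ lies in only one clique, a contradiction. So no two hyperedges share a pair.

Now take a hyperedge $e$ and the three other hyperedges at its nodes. The second cliques on the pairs of $e$ force these three to meet pairwise, in distinct nodes outside $e$. This gives four hyperedges on six nodes. The expected number of such configurations is $O(n^6\theta^4)=O(\kappa^4)$. ∎

### B. Proof of Lemma 4.2

For a real function $\xi$ on pairs, write $\xi(f)=\sum_{\{i,j\}\subset f}\xi_{ij}$. By induction on $|H|$, we construct $\xi$ with $\xi(f)>0$ for $f\in H$ and $\xi(f)<0$ for every other $d$-set. For empty $H$, take $\xi\equiv-1$.

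Otherwise, some covered pair lies in only one clique $e$, and necessarily $e\in H$. Start from the function for $H\setminus\{e\}$, and raise its value on this pair until $\xi(e)>0$. No other clique of $H$ is affected. Then lower the values on the pairs not covered by $H$ until every non-clique has a negative sum.

With $w=e^{t\xi}$ and $t\to\infty$, we get $\lambda_f\to\mathbb 1\{f\in H\}$ for every $f$. ∎

## Appendix B: Proofs of the Lemmas for the Upper Bound

### A. Proof of Lemma 5.1

All hyperedge probabilities are at most $C\theta$, and (T1) follows from (8).

A projection of $k$ hyperedges is a multiset of $hk$ pairs, so there are at most $\binom{n^2+hk}{hk}\le(2\mathrm e/\mu_k)^{hk}$ such projections. The expected number of $H\subseteq A$ of size $k$ that violate (T2) is therefore at most

$$(2\mathrm e/\mu_k)^{hk}\,(c_1\mu_k^h/\theta)^k\,(C\theta)^k\le2^{-k}$$

for small $c_1$. The sum over $k\ge n$ is $o(1)$.

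For (T3), we have $\mathbb EN\le Cm\mu$. The bound on vacant cliques is trivial if $m\ge n^2$. Otherwise, fix a $d$-set $f$ and a subset of size $j$, where $2\le j\le d-1$. The probability that some hyperedge meets $f$ in exactly this subset is at most $C\mu n^{2-j}$. Since $\mu\ge n^{-2/(d+1)}$, this is at most

$$C\mu^{\binom j2}n^{-(j-2)/(d+1)}.$$

These events are independent for distinct subsets. We sum over the boundedly many families of subsets that cover all pairs of $f$. This shows that $f$ is a vacant clique with probability $O(\mu^h)$, and an irregular one with probability $O(\mu^hn^{-1/(d+1)})$. Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 5.2

Test (T1) forces $|A|\le Cm$. By Chebyshev's inequality, the total mass of $\lambda$ is $O(m)$.

Adding a hyperedge $e$ changes $N$ by at most $h+1$, and only if $e$ shares a pair with $A\setminus\{e\}$. The Efron–Stein inequality thus gives $\operatorname{Var}N\le(h+1)^2\mathbb EN$. Since $m\mu\to\infty$ and (T3) has probability at least $\delta$, for large $n$ we have

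$$\mathbb EN=\sum_e\lambda_e\,\mathbb P\{e\text{ shares a pair with }A\setminus\{e\}\}\le2\Gamma m\mu.\tag{11}$$

Fix $\epsilon\in(0,1)$. For a graph $G$, a *$G$-set* is a $d$-set all of whose pairs are edges of $G$.

**Claim B.1:** *There is $c_\epsilon>0$ such that the following holds for large $n$. Let $G$ be a deterministic graph, $t>0$ and $\gamma\in(0,1]$. Suppose the family $S$ of $G$-sets with $\phi_e>t$ has mass at least $2\epsilon m$. Then, with probability at least $\delta/2$, the tests pass and*

$$\sum_{f\text{ a vacant clique and a }G\text{-set}}(\phi_f/t)^\gamma\ge c_\epsilon X.\tag{12}$$

*Proof:* With probability at least $\delta/2$, the tests pass and $H=A\cap S$ has size $k\ge\epsilon m\ge n$. Let $\rho=\min B/\max B$.

If $H'$ has the same projection as $H$, then $H'\setminus H$ and $H\setminus H'$ have equal sizes and equal products of affinities. Hence

$$\prod_{f\in H'\setminus H}\Big(\frac{\phi_f}{\rho t}\Big)^\gamma\ge1.$$

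Let $Y$ be the sum of $(\phi_f/\rho t)^\gamma$ over the cliques $f\notin H$ of $H$. Each $H'$ consists of a subset of $H$ and at most $k$ such cliques. Summing the last display over $H'$ and using (T2),

$$\Big(\frac{c_1\mu_k^h}{\theta}\Big)^k\le2^k\sum_{j\le k}\frac{Y^j}{j!}\le\big(2\mathrm e\max\{1,Y/k\}\big)^k.$$

Now $\mu_k^h/\theta\ge\epsilon^hX/m\to\infty$ by (7). It follows that $Y\ge c\,\epsilon^{h+1}X$.

Every clique of $H$ is a $G$-set. Those in $A\setminus H$ therefore have $\phi_f\le t$, and they contribute at most $|A|/\rho=o(X)$ to $Y$. The remaining cliques counted in $Y$ are vacant. ∎

We now bound the mass in (9) in three steps.

*1) Very large odds:* Since $\phi_f(1-\lambda_f)=\lambda_f$, inequality (11) gives

$$\mathbb E\sum_{f\text{ a vacant clique}}\phi_f=\sum_f\lambda_f\,\mathbb P\{f\text{ is a clique of }A\setminus\{f\}\}\le2\Gamma m\mu.$$

Apply the claim with $G$ complete, $\gamma=1$ and $t=t_1\triangleq C_1m\mu/X$. If $C_1$ is large, (12) contradicts this expectation bound. So the $d$-sets with $\phi_e>t_1$ have mass less than $2\epsilon m$.

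If $\lim\mu>0$, then $t_1=O(\theta)$ and (9) follows. Assume from now on that $\mu\to0$. By (7), $t_1=o(\mu)$.

*2) Heavily used pairs:* Let $G$ consist of the pairs with $\sum_{e\supset\{i,j\}}\lambda_e\le C_2\mu$, where $C_2=4\Gamma/\epsilon$. Suppose $\phi_e\le t_1$ and $e$ is not a $G$-set. Then $e$ shares a pair with $A\setminus\{e\}$ with probability at least

$$1-\exp(-(C_2\mu-t_1))\ge C_2\mu/2.$$

By (11), these $d$-sets have mass at most $\epsilon m$.

*3) The remaining $d$-sets:* Suppose that, for a fixed $M\ge1$ and infinitely many $n$, the $G$-sets with $\phi_e>M\theta$ have mass at least $2\epsilon m$. Apply the claim with $t=M\theta$ and $\gamma=1/(4d(d+1))$.

Only $O(m)$ sets have $\phi_f>n^d$, and each is absent with probability at most $n^{-d}$. So with probability $1-o(1)$, every vacant clique has $\phi_f/t\le n^{2d}$. By (T3), the irregular cliques then contribute at most $\Gamma Xn^{-1/(d+1)+2d\gamma}=o(X)$ to (12).

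Let $Z$ be the sum of $\phi_f$ over the other cliques in (12). There are at most $\Gamma X$ of them, so Hölder's inequality gives

$$c_\epsilon X/2\le(\Gamma X)^{1-\gamma}(Z/t)^\gamma.$$

Thus $Z\ge cM\theta X$ with probability at least $\delta/3$, where $c$ does not depend on $M$.

On the other hand, each pair of a clique $f$ counted in $Z$ is the exact intersection of $f$ with some hyperedge. These $h$ events and the event $f\notin A$ are independent. By the definition of $G$,

$$\mathbb EZ\le\sum_f\lambda_f(C_2\mu)^h\le C\theta X.$$

For large $M$ this is a contradiction.

Combining the three steps, $\lambda(\{e:\phi_e>M\theta\})\le5\epsilon m$ for some $M$ and all large $n$. This proves (9). ∎

### C. Proof of Lemma 5.3

Suppose $\ell(\tau,\sigma)$ stays bounded away from zero along a subsequence. We may assume that the proportion of nodes in each *cell* $\sigma^{-1}(i)\cap\tau^{-1}(j)$ converges. Call a cell *large* if its limiting proportion is positive.

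Some community of $\tau$ contains two large cells. This is clear if $\tau$ is constant. Otherwise, $K$ times the matrix of limits is doubly stochastic and is not a permutation matrix. By label symmetry, we can choose a nonzero difference (2) in which $x_1^0,x_1^1$ are the $\sigma$-labels of these two cells.

*1) Two designs:* Fix a prime $P>d$ and put $Q=P^2$. On the point set $[d]\times\mathbb F_P$, let $\mathcal T_0$ consist of the $Q$ blocks

$$\{(i,s+it):i\in[d]\},\qquad s,t\in\mathbb F_P.$$

Obtain $\mathcal T_1$ by replacing each point $(3,y)$ with $(3,y+1)$. In both designs, two points from different rows lie in exactly one block. The points $(1,0),(2,0),(3,0)$ lie in a common block of $\mathcal T_0$, but in no common block of $\mathcal T_1$.

Assign a large cell to every point, as follows. In row $i\le3$, the point $(i,0)$ gets a cell with $\sigma$-label $x_i^0$, and all other points get one common cell with $\sigma$-label $x_i^1$. In row 1, use the two cells found above. In row $i\ge4$, all points get one common cell with $\sigma$-label $x_i$. Then map each point to an independent uniform node of its cell. The map is injective with probability $1-O(1/n)$.

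On a block, $\log B(\sigma(\cdot))$ is a multilinear polynomial in the three indicators that the block contains $(1,0)$, $(2,0)$ and $(3,0)$. Its cubic coefficient is $\Delta$. The corresponding polynomial for $\tau$ does not involve the first indicator. Terms of degree at most two have equal sums over the two designs, and so do the logarithms of the affinities.

Let $g=\phi/\theta$ and $g'=\phi'/\theta$ be the rescaled odds under $(\tau,w)$ and $(\sigma,w')$. For every injective map, we conclude that

$$\prod_{\mathcal T_0}g=\prod_{\mathcal T_1}g,\qquad\prod_{\mathcal T_0}g'=e^\Delta\prod_{\mathcal T_1}g'.\tag{13}$$

Let $t_i=\mathbb E\prod_{\mathcal T_i}g'$. On $d$-sets, $g'$ is bounded above and below by positive constants. After exchanging the designs if necessary, (13) gives $t_0\ge t_1+c$ for large $n$.

*2) Truncation and counting:* Let $g_M=g\,\mathbb 1\{g\le M\}$. Since $\theta\to0$, the hypotheses imply

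$$\varepsilon(M)\triangleq\limsup_n n^{-d}\|g_M-g'\|_\square\to0\quad\text{as }M\to\infty.$$

Also, $\lambda$ has total mass $O(m)$, so for large $n$ at most a fraction $C/M$ of all $d$-sets have $g>M$.

Fix $\zeta>0$. Number the blocks of $\mathcal T_0$ by $1,\dots,Q$, and those of $\mathcal T_1$ by $Q+1,\dots,2Q$. Choose $1\le M_1\le\dots\le M_{2Q}$ successively so that

$$M_1\cdots M_{j-1}\big(\varepsilon(M_j)+1/M_j\big)\le\zeta.$$

Define $\tilde t_i$ like $t_i$, but with $g_{M_j}$ on block $j$.

To compare $t_i$ with $\tilde t_i$, replace $g'$ by $g_{M_j}$ one block at a time, in increasing order of $j$. Condition on the images of all points outside block $j$. Every other block of its design meets it in at most one point, so the other factors form a product of nonnegative functions of single nodes. The replacement therefore changes the expectation by at most

$$CM_1\cdots M_{j-1}\,n^{-d}\|g_{M_j}-g'\|_\square.$$

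Hence $|\tilde t_i-t_i|\le C\zeta+o(1)$.

Suppose the map is injective and $g\le M_j$ on every block $j$ of $\mathcal T_1$. By (13), the truncated product over $\mathcal T_0$ is then at most the truncated product over $\mathcal T_1$. The remaining maps have probability at most $C/M_{Q+1}+o(1)$, and the first product never exceeds $M_1\cdots M_Q$. So $\tilde t_0\le\tilde t_1+C\zeta+o(1)$. For small $\zeta$, this contradicts $t_0\ge t_1+c$. ∎

### D. Proof of Lemma 5.4

Up to symmetry and scaling, the entries of a profile are independent sums of Bernoulli variables. If the profile has mean $y$, the Chernoff bound gives

$$\mathbb P\{z^v=z\}\le e^{-D\,\mathrm{KL}(z\|y)}.\tag{14}$$

There are $n^{O(1)}=e^{o(D)}$ possible values $z$. Both facts also hold for a profile that counts only the hyperedges within a fixed set of nodes.

The sublevel sets of $\mathrm{KL}(\cdot\|B_1)$ are compact. So we can choose $\zeta$ such that, for nonnegative arrays $z,z'$,

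$$\mathrm{KL}(z\|B_1)\le J-\epsilon,\quad\|z-z'\|_1\le\zeta\quad\Longrightarrow\quad\mathrm{KL}(z'\|B_1)\le J-\epsilon/2.\tag{15}$$

*1) The true assignment is accepted:* For fixed $\tau$, the family $\{e:\lambda_e>\lambda_e^\sigma\}$ is determined by the signs of $\binom nd$ affine functions of the $\binom n2$ variables $\log w_{ij}$. Hence $|\mathcal S_\sigma|\le e^{O(n^2\log n)}$. By Bernstein's inequality, (E1) fails with probability $e^{-\omega(D)}$.

Each count in (E2) has mean at most $C\beta D$. So (E2) fails with probability at most $n2^n(C\beta/\zeta)^{\zeta D}$, which is at most $e^{-JD}$ for small $\beta$ and large $n$.

Finally, $\mathbb Ez^v=B_{\sigma(v)}+o(1)$. By (14), (E3) fails with probability at most $e^{-(J-\epsilon-o(1))D}$.

*2) A wrong assignment is rejected:* Suppose that, along a subsequence, $\ell(\tau,\sigma)>0$ and

$$\mathbb P_{\tau,w}\{\sigma\text{ is accepted}\}>e^{-(J-\epsilon)D}.\tag{16}$$

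Since $D=o(m)$, (E1) and the Chernoff bound imply $\lambda(S)=\lambda^\sigma(S)+o(m)$, both for $S=\{\lambda>\lambda^\sigma\}$ and for the family of all $d$-sets. Therefore

$$\|\lambda-\lambda^\sigma\|_1=o(m).\tag{17}$$

This implies the hypotheses of Lemma 5.3. After relabeling, $\tau$ and $\sigma$ thus differ on $o(n)$ nodes.

Put $\xi=\log w$. By (17), the sum $\xi(e)$ is uniformly $o(1)$ outside a family of $o(n^d)$ sets $e$. On any $d+2$ nodes, the $d$-set sums determine the pair values linearly. Indeed, suppose all the sums vanish. Adding all of them shows that the total of $\xi$ is zero. Adding those that omit a node $i$ shows that the row sum at $i$ is zero. The sum that omits $i$ and $j$ then equals $\xi_{ij}$.

It follows that $w_{ij}=1+o(1)$ uniformly, outside a set of $o(n^2)$ *bad* pairs.

Choose $v$ with $\sigma(v)\ne\tau(v)$. By label symmetry, we may assume $\sigma(v)=1$ and $\tau(v)=2$. Let $U\subseteq[n]\setminus\{v\}$ consist of:

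- the nodes on which $\sigma$ and $\tau$ differ;
- the nodes lying in more than $n/(4d)$ bad pairs;
- the $\lfloor\beta n/2\rfloor$ nodes $k$ with the largest $w_{vk}$.

Then $|U|\le\beta n$ for large $n$. Put $V=[n]\setminus(U\cup\{v\})$.

The affinities $w_{vk}$ with $k\in V$ are bounded. Otherwise, along a subsequence, the last group of nodes would supply $\Omega(n^{d-1})$ sets through $v$, each with probability $\omega(\theta)$. The degree of $v$ would then be $O(D)$ only with probability $e^{-\omega(D)}$. Since (E3) requires degree $O(D)$, this contradicts (16).

Let $f\subseteq V$ have size $d-1$. At least $n/2$ nodes $y\notin f$ form no bad pair with any node of $f$, and for each of them $\lambda_{f\cup\{v\}}\le C\lambda_{f\cup\{y\}}$. Averaging over $y$ and using (17),

$$\sum_{f\subseteq V\text{ containing a bad pair}}\lambda_{f\cup\{v\}}\le\frac Cn\,\lambda(\{e:e\text{ contains a bad pair}\})=o(D).$$

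For every other $f\subseteq V$,

$$\lambda_{f\cup\{v\}}=(1+o(1))\,\theta B_2(\sigma(f))\prod_{k\in f}w_{vk}.$$

Pass to a subsequence on which $\frac1{n'}\sum_{k\in V,\,\sigma(k)=i}w_{vk}$ converges to some $u_i\ge0$ for each $i$. Let $z'$ be the profile of $v$ that counts only the hyperedges inside $V\cup\{v\}$. The last two displays show that $\mathbb Ez'\to B_2^u$.

On acceptance, (E2), (E3) and (15) place $z'$ in the compact set $\{z:\mathrm{KL}(z\|B_1)\le J-\epsilon/2\}$. By (5) and the definition of $J$, we have $\mathrm{KL}(z\|B_2^u)\ge J$ on this set. If $u$ has zero entries, the same inequality follows by taking limits.

Since $\mathrm{KL}$ is jointly lower semicontinuous, $\mathrm{KL}(z\|\mathbb Ez')\ge J-o(1)$ uniformly on the set. By (14), the acceptance probability is at most $e^{-(J-o(1))D}$, which contradicts (16). ∎
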